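# A Staircase Law for Step-Balanced Over-the-Air Federated Learning with Random Stragglers in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-the-air federated learning must cope with clients that complete different numbers of local steps. CHARGE-FL groups clients by step count and weights the groups equally, so its objective moves whenever the groups change. Its stated convergence rate is $O(1/T)$. We determine how well any protocol can track the minimizer of this objective. We assume i.i.d. step counts, smooth strongly convex losses with bounded heterogeneity, and a Gaussian uplink at fixed SNR. The dimension is much larger than the number of clients $N$, and only the server learns the current group membership.

After $T=N^\beta$ rounds, with $\beta>1$ not an integer, the minimax mean-square error is asymptotic to $\Lambda/(N\lceil\beta\rceil)$ as $N\to\infty$, for an explicit constant $\Lambda$. We also find the leading term for superpolynomial, subexponential horizons. The lower bound allows arbitrary coding and unlimited local computation. It is attained with plain SGD clients and a new server.

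## 1. Introduction

In over-the-air federated learning (OTA-FL), clients transmit simultaneously and the multiple access channel (MAC) adds their updates. COTAF [2] controls the channel noise by precoding, but waits for a fixed number of local steps. Fatima et al. [1] remove this wait in CHARGE-FL. Aggregation may be triggered early, clients are grouped by the number of steps they completed, and every group receives the same total weight. The objective [1, Eq. (3)] is defined through the current groups, and [1, Theorem 1] states an $O(1/T)$ optimality gap.

With random stragglers, this objective changes in every round. The losses themselves are fixed, however, so the server could learn from earlier rounds how the minimizer depends on the groups. Existing FL analyses do not say how fast this can be done. FedNova [3] and FedAU [4] correct for unequal work or participation in order to reach one fixed minimizer, and the tracking bounds of [5] concern drifting clients.

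The closest ideas come from statistics and learning theory. The infinitesimal jackknife [6] predicts reweighted minimizers, but needs more smoothness than [1] assumes. Low-degree regression originates in [7]. Staircase learning curves are known for kernel methods [8], and algebraic rates are impossible for learning Lipschitz operators under Gaussian measures [9]. The last three works do not treat minimizers of convex losses or learning through a channel.

**Contributions:** Under the assumptions of Sections 2 and 3, we find the minimax tracking error, including its leading constant. It decreases only logarithmically in $T$, and a guarantee of the form $A_N/T$ needs $A_N$ exponential in $N$. The converse rests on the fact that every suitably Lipschitz function of the weights occurs as a block of the minimizer. The matching server needs only the step-wise sums of [1] and the clients' step counts. We also show that the aggregation rule of [1] never passes the stair $\Lambda/(2N)$, and that dependent stragglers can keep the error above nearly $\Lambda/N$ for exponentially many rounds.

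## 2. System Model

Client $k\in[N]$ has a loss $f_k:\mathbb R^d\to\mathbb R$. In round $t$ it completes $e_{t,k}\in\{0,\dots,E\}$ local steps. The value $0$, which need not occur, marks a silent client, such as one below a fading threshold. The $e_{t,k}$ are i.i.d. over clients and rounds with a known law $\pi$, independently of the losses. Let $Q\ge1$ be the number of positive values in the support of $\pi$. Sums over $e$ run over these values.

We call $\mathbf e_t=(e_{t,k})_k$ the *pattern*. Let $\mathbf n_t=(N_{t,e})_e$ list the group sizes, and let $Q_t$ count the nonempty groups. The objective of [1], scaled to total weight one, is
$$
F_t=\sum_k w_k(\mathbf e_t)f_k,\qquad w_k(\mathbf e_t)=\frac{1}{Q_tN_{t,e_{t,k}}}. \tag{1}
$$
Silent clients have weight zero. If all clients are silent, we use uniform weights. The minimizer of (1) is denoted $\theta^*(\mathbf e_t)$.

Put $a(e)=1/(Q\pi_e)$, $a(0)=0$ and $\xi_k=a(e_k)-1$. The $\xi_k$ are independent and centered, with variance
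$$
\nu=\frac1{Q^2}\sum_e\frac1{\pi_e}-1 .
$$

### 2.1 Protocols

In each round the server broadcasts any message without noise. Client $k$ prepares a signal $x_{t,k}(e,\mathbf n)\in\mathbb R^{Qd}$ for each possible step count $e$ and size vector $\mathbf n$. These satisfy $\mathbb E\|x_{t,k}(e,\mathbf n)\|^2\le P$ and $x_{t,k}(0,\mathbf n)=0$. They may depend on all $N$ losses, the entire past and private randomness, but are jointly independent of $\mathbf e_t$.

The server is told $\mathbf e_t$ and receives
$$
y_t=\sum_k x_{t,k}(e_{t,k},\mathbf n_t)+\mathcal N(0,\sigma_w^2I_{Qd}).
$$
It then outputs a model $\hat\theta_t$, which may differ from its next broadcast. It learns about the losses only through the $y_t$. Thus a transmitting client knows its own step count and the group sizes, but not the other clients' step counts.

**Step-wise transmission.** Scheme I of [1], with precoders fixed in advance, is one such protocol. Clients run SGD with step size $\eta$ from the broadcast model. Those that completed $e$ steps send $\sqrt{\alpha_e}$ times their update in slot $e$, where $\alpha_e=P/(e\eta G)^2$ and $G^2$ bounds the second moments of the stochastic gradients. From the slot outputs $y_{t,e}$, our server forms
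$$
\hat g_t=-\frac1N\sum_e\frac{a(e)}{e\eta\sqrt{\alpha_e}}\,y_{t,e}. \tag{2}
$$

### 2.2 Low-Degree Aggregation

Our server fits the minimizer by a sum of functions that each depend on fewer than $m$ step counts. The orthogonal projection $\Pi$ onto such sums, in $L^2(\pi^{\otimes N})$, has kernel [10, Ch. 8]
$$
K(\mathbf e,\mathbf e')=\sum_{|S|<m}\ \prod_{k\in S}\Big(\frac{\mathbf 1\{e_k=e'_k\}}{\pi_{e_k}}-1\Big).
$$
Its diagonal is at most $B=\lceil\sum_{j<m}\binom Nj\pi_{\min}^{-j}\rceil$, where $\pi_{\min}$ is the least positive probability. The constants $L,\mu$ and the ball $\mathcal B$ are specified in Section 3.

> **Algorithm 1: Low-degree aggregation** (integers $2\le m,\ell\le N$; local step size $\eta=1/(LN^2)$)
>
> *Subroutine* $\mathrm{Solve}(z)$: Start at $\theta=0$. For $\lceil 2(L/\mu)\ell\log N\rceil$ rounds, broadcast $\theta$ and set $\theta\leftarrow\mathrm{Proj}_{\mathcal B}\big(\theta-(\hat g_t+z)/(L\ell)\big)$. Return $\theta$.
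>
> 1. Set $\theta_0=\mathrm{Solve}(0)$.
> 2. Broadcast $\theta_0$ for $N\ell$ rounds. Summing over these rounds, set $\tilde g_k=\frac1{\nu\ell}\sum_t\xi_{t,k}\hat g_t$. Define $\tilde u(\mathbf e)=\frac1N\sum_k\xi_k\tilde g_k$.
> 3. Draw $B\ell$ independent virtual patterns $\mathbf e^i\sim\pi^{\otimes N}$, and set $\rho_i=\mathrm{Solve}(\tilde u(\mathbf e^i))-\theta_0$.
> 4. In every later round, output $\hat\theta_t=\theta_0+\frac1{B\ell}\sum_iK(\mathbf e_t,\mathbf e^i)\rho_i$.

## 3. Convergence Limits and Discussions

Let $\bar F=\frac1N\sum_kf_k$ have minimizer $\bar\theta$. An *instance* is a family of losses and gradient oracles satisfying:

[**AS1**] Every $f_k$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$.

[**AS2**] Stochastic gradients are unbiased, use independent samples, and have variance at most $M^2$.

[**AS3**] $\|\bar\theta\|\le D$, and $\|\nabla f_k(\bar\theta)\|\le\zeta$ for all $k$.

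These imply the gradient bound assumed in [1] on every bounded set. Under AS1, no such bound can hold on all of $\mathbb R^d$. We take $\mathcal B$ to be the ball of radius $D+\zeta\max|\xi_k|/\mu$ about the origin, the maximum being over possible values of $\xi_k$.

Throughout, $N\to\infty$ and $d/N\to\infty$. The quantities $L,\mu,M,D,\zeta,E,\pi$ and the SNR $P/(d\sigma_w^2)$ stay fixed, with $\zeta,\nu>0$. The letter $C$ denotes constants that depend only on these. Define
$$
\delta^*(N,T)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\hat\theta_T-\theta^*(\mathbf e_T)\|^2,
$$
$$
b=\tfrac12\Big(\frac1\mu-\frac1L\Big),\qquad c=\tfrac12\Big(\frac1\mu+\frac1L\Big),\qquad \Lambda=b^2\zeta^2\nu .
$$
Let $\mathcal V\subset\mathbb R^N$ consist of $0$ and all vectors $v(\mathbf e)=\zeta(w(\mathbf e)-\mathbf 1/N)$. All proofs are in the Appendix.

**Lemma 1 (Prescribed minimizers).** *For every $b$-Lipschitz map $Y:\mathcal V\to\mathbb R^{d-N}$ with $Y(0)=0$, some instance has $\theta^*(\mathbf e)=\big(c\,v(\mathbf e),\,Y(v(\mathbf e))\big)$ for all $\mathbf e$.*

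We apply this to a random projection of the $m$-th tensor power of $v$, which gives the following bound.

**Lemma 2 (Converse).** *Uniformly in the integers $m,T\ge1$,*
$$
N\delta^*(N,T)\ge\frac\Lambda m\Big(1-o(1)-\sqrt{(T+N)(Cm/N)^m\log N}\Big).
$$

**Lemma 3 (Achievability).** *If $T\ge C\ell^2\big(CN/(m-1)\big)^{m-1}\log N$, then on every instance Algorithm 1 satisfies*
$$
\Big(N\,\mathbb E\|\hat\theta_T-\theta^*(\mathbf e_T)\|^2\Big)^{1/2}\le\sqrt{\Lambda/m}+C/\sqrt\ell .
$$

**Theorem 1.** *Under AS1–AS3, with i.i.d. step counts and in the regime above:*

*(a) If $\log T/\log N\to\beta$ for a finite non-integer $\beta>1$, then*
$$
\delta^*(N,T)=(1+o(1))\,\frac{\Lambda}{N\lceil\beta\rceil}.
$$

*(b) If $\log T/\log N\to\infty$ and $\log T=o(N)$, then*
$$
\delta^*(N,T)=(1+o(1))\,\frac\Lambda N\cdot\frac{\log(N/\log T)}{\log T}.
$$

*(c) There is $c_0>0$ such that, for large $N$, $\delta^*(N,T)\ge c_0/N^2$ for all $T\le\exp(c_0N)$.*

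*Algorithm 1 attains the values in (a) and (b).*

Each further factor of $N$ in the number of rounds therefore improves the error only from $\Lambda/(Nm)$ to $\Lambda/(N(m+1))$. The optimality gap lies between $\mu/2$ and $L/2$ times the squared distance, so its minimax value has the same order. By (c), no protocol has a gap bounded by $\mathrm{poly}(N)/T$.

Call a rule *additive* if its mean output, given the instance, the past and the pattern, has the form $h_0+\sum_kh_k(e_k)$. The $h_k$ may depend on the instance, the past and the group sizes. CHARGE-FL outputs a weighted sum of local models plus centered noise. It is thus additive for any step sizes and for either of its precoding schemes.

**Theorem 2.** *In the setting of Theorem 1, there is one instance on which every additive rule has mean-square error at least $(1-o(1))\Lambda/(2N)$ in every round.*

Hence the rate in [1, Theorem 1] does not hold for the current objective when groups are redrawn independently and the gradient bound is read on bounded sets. Our results say nothing about groups that stay fixed.

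The improvement with $T$ in Theorem 1 relies on independence across clients.

**Theorem 3.** *Keep AS1–AS3 and the regime above, and fix $\epsilon\in(0,1)$. There are $c_1>0$ and a law of patterns, i.i.d. over rounds but dependent across clients, with group sizes $N\pi_e+O(1)$, under which $N\delta^*(N,T)\ge(1-\epsilon-o(1))\Lambda$ for all $T\le\exp(c_1N)$.*

## 4. Examples and Discussion

### 4.1 Varying the local steps of stragglers

Suppose that a fraction $s$ of the clients straggle on average, spread evenly over four step counts. Then $\nu=\frac1{25}\big(\frac{16}s+\frac1{1-s}\big)-1$, which is $2.25$ at $s=0.2$ and $0.36$ at $s=0.5$. If the stragglers share one step count, $s=0.2$ gives $\nu=0.5625$. The experiments of [1] show trends in the same direction. They use nonconvex models, so the comparison is only qualitative.

### 4.2 Varying SNR and smoothness

The constant $\Lambda$ involves neither the SNR nor $M$. Raising the transmit power by any fixed factor leaves the leading term unchanged.

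Extra smoothness does change the answer. If $\nabla^2\bar F$ is also Lipschitz with a fixed constant, Algorithm 1 reaches error $O(N^{-2})$ in $O(N^3\log N)$ rounds (see the end of Appendix A.4). This is the regime of the infinitesimal jackknife [6].

## 5. Conclusions

For smooth strongly convex losses in high dimension and i.i.d. stragglers, the minimizer of the step-balanced objective can be tracked only at a logarithmic rate in the number of rounds. Step-wise analog transmission already attains the optimal constant, provided that the server knows the pattern and uses it nonlinearly. We have not determined the constant at integer $\beta$, for $\beta<1$, at exponential horizons, or for $d=O(N)$. The constant for the optimality gap is determined only within a factor $L/\mu$.

## Appendix

### A.1 Proof of Lemma 1

We use the interpolation theorem of [11]. Finitely many triples $(\theta_i,g_i,h_i)$ are the points, gradients and values of an $L$-smooth, $\mu$-strongly convex function if and only if, for all $i,j$,
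$$
h_i-h_j-\langle g_j,\Delta\theta\rangle\ge
\frac{\frac1L\|\Delta g\|^2+\mu\|\Delta\theta\|^2-\frac{2\mu}L\langle\Delta g,\Delta\theta\rangle}{2(1-\mu/L)},
$$
where $\Delta\theta=\theta_i-\theta_j$ and $\Delta g=g_i-g_j$.

For each $v\in\mathcal V$, take the point $(cv,Y(v))$, the gradient $(v,0)$ and the value $\frac c2\|v\|^2$. The left side equals $\frac c2\|\Delta v\|^2$, and the condition rearranges to
$$
\|\Delta Y\|^2\le\Big(c\Big(\frac1\mu+\frac1L\Big)-c^2-\frac1{\mu L}\Big)\|\Delta v\|^2=b^2\|\Delta v\|^2 .
$$
This holds by hypothesis, so an interpolant $h$ exists. With $\mathbf i_k$ the $k$-th basis vector of $\mathbb R^N$, let
$$
f_k(\theta)=h(\theta)-\zeta\big\langle(\mathbf i_k-\mathbf 1/N,\,0),\theta\big\rangle ,
$$
with exact gradients. Then $\bar F=h$, $\bar\theta=0$ and $\|\nabla f_k(0)\|\le\zeta$. The gradient of (1) is $\nabla h-(v(\mathbf e),0)$, which vanishes at the prescribed point. ∎

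### A.2 A general lower bound

**Lemma 4.** *Let patterns be i.i.d. over rounds with any law. Let $\varphi:\mathcal V\to\mathbb R^p$ be 1-Lipschitz with $\varphi(0)=0$. There is a random instance such that, for every protocol and every size vector $\mathbf n$ of positive probability,*
$$
\mathbb E\big[\|\hat\theta_T-\theta^*(\mathbf e_T)\|^2\,\big|\,\mathbf n_T=\mathbf n\big]\ge b^2\big((1-o(1))\operatorname{tr}\Sigma-\sqrt J\,\|\Sigma\|_F\big).
$$
*Here $\Sigma=\mathbb E[\varphi\varphi^\top\mid\mathbf n_T=\mathbf n]$ with $\varphi=\varphi(v(\mathbf e_T))$, and $J=C(T+N)\log N$. The $o(1)$ depends only on $N,d,Q$.*

*Proof.* **The instance.** Put $d'=d-N$ and $\varepsilon=(N/d')^{1/4}$. Let $U\in\mathbb R^{d'\times p}$ have i.i.d. $\mathcal N(0,1/d')$ entries. For each $x$, Gaussian concentration gives
$$
\Pr(\|Ux\|>(1+\varepsilon)\|x\|)\le\exp(-d'\varepsilon^2/2).
$$
As in [12], a union bound shows that $U\varphi$ is $(1+\varepsilon)$-Lipschitz on $\mathcal V$, except with probability $q\le(Q+1)^{2N}\exp(-\sqrt{Nd'}/2)=o(1)$. Apply Lemma 1 with $Y=\frac b{1+\varepsilon}U\varphi$, or with $Y=0$ on the exceptional event.

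Condition on $\mathbf n_T=\mathbf n$ from now on. Since $\mathbb E\|Ux\|^4\le3\|x\|^4$, the exceptional event contributes at most $\sqrt{3q}\operatorname{tr}\Sigma$ to $\mathbb E\|U\varphi\|^2$. Let $\hat Y$ be the last $d'$ coordinates of $\hat\theta_T$, multiplied by $(1+\varepsilon)/b$. By the triangle inequality in $L^2$, it suffices to prove
$$
\mathbb E\|\hat Y-U\varphi\|^2\ge\operatorname{tr}\Sigma-\sqrt J\,\|\Sigma\|_F. \tag{3}
$$

**The last round.** Let $Z$ contain the server's random bits and its observations before round $T$. Let it also contain a copy of each of the $NQ$ signals $x_{T,k}(e,\mathbf n)$, each with independent Gaussian noise of variance $\sigma_w^2/N$ per coordinate.

Given $\mathbf e_T$, the server can simulate $y_T$ by summing the appropriate copies and adding independent noise for the silent clients. We may therefore treat $\hat Y$ as a randomized function of $(Z,\mathbf e_T)$. Moreover, $(U,Z)$ is independent of $\mathbf e_T$.

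**Information.** The patterns and random bits carry no information about $U$. Each earlier round and each copy is the output of a $Qd$-dimensional Gaussian channel with SNR at most $N^2P/(d\sigma_w^2)$. The chain rule gives
$$
I(U;Z)\le(T+NQ)\,\frac{Qd}2\log\Big(1+\frac{N^2P}{d\sigma_w^2}\Big)\le\frac{d'J}2 .
$$

**Estimation.** Put $\hat U=\mathbb E[U\mid Z]$ and $A=\mathbb E[\hat U^\top\hat U]$. The Donsker–Varadhan inequality with linear test functions gives $\mathrm{KL}(P_{U|Z}\|P_U)\ge\frac{d'}2\|\hat U\|_F^2$. Hence $\operatorname{tr}A\le J$. Also $0\preceq A\preceq\mathbb E[U^\top U]=I$, so $\|A\|_F^2\le J$.

By independence, the best estimator of $U\varphi$ is $\hat U\varphi$. Its error is $\operatorname{tr}\Sigma-\operatorname{tr}(A\Sigma)$, and Cauchy–Schwarz gives (3). ∎

### A.3 Proof of Lemma 2

Write $\hat v=v/\|v\|$, and take $\varphi(v)=\|v\|\,\hat v^{\otimes m}/\sqrt m$ with $\varphi(0)=0$. Suppose $v,v'$ have norms $s,s'$ and cosine $\gamma$. Since $1-\gamma^m\le m(1-\gamma)$ on $[-1,1]$,
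$$
\|\varphi(v)-\varphi(v')\|^2=\frac{(s-s')^2+2ss'(1-\gamma^m)}m\le(s-s')^2+2ss'(1-\gamma)=\|v-v'\|^2 .
$$
So $\varphi$ is 1-Lipschitz.

Call $\mathbf n$ *typical* if $|n_e/N-\pi_e|\le N^{-1/3}$ for all $e$. This has probability $1-o(1)$. For typical $\mathbf n$,
$$
\|v\|^2=\zeta^2\Big(\frac1{Q^2}\sum_e\frac1{n_e}-\frac1N\Big)=(1+o(1))\frac{\zeta^2\nu}N,\qquad\|\hat v\|_\infty^2\le\frac CN .
$$
In particular, $b^2\operatorname{tr}\Sigma=(1+o(1))\Lambda/(Nm)$.

Given $\mathbf n$, the vector $v$ is a uniform permutation of a fixed vector whose entries sum to zero. For an independent copy $v'$, the cosine $\gamma=\langle\hat v,\hat v'\rangle$ thus has mean zero given $v$. A transposition in $v'$ changes it by at most $C/N$. Azuma's inequality, applied to the martingale that exposes the permutation [13], gives
$$
\Pr(|\gamma|>x)\le2\exp(-Nx^2/C). \tag{4}
$$
Integrating this tail,
$$
\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2=\mathbb E\gamma^{2m}\le(Cm/N)^m. \tag{5}
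$$
Insert (5) into Lemma 4 and average over typical $\mathbf n$. The worst-case error is at least the average error over the random instance. ∎

### A.4 Proof of Lemma 3

Write $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$ for random vectors. Define
$$
g_k=\nabla f_k(\bar\theta),\qquad u(\mathbf e)=\frac1N\sum_k\xi_kg_k,
$$
$$
\Psi(z)=\arg\min_\theta\{\bar F(\theta)+\langle z,\theta\rangle\},\qquad\psi(\mathbf e)=\Psi(u(\mathbf e)).
$$
We have $\sum_kg_k=0$ and $\|u\|_4\le C/\sqrt N$. The map $\Psi$ is $1/\mu$-Lipschitz with $\Psi(0)=\bar\theta$, so $\psi\in\mathcal B$.

**Step 1: $\|\psi-\theta^*\|_2\le C/N$.** Let $H_k=\nabla f_k(\psi)-g_k$. Then $\|H_k\|\le C\|u\|$, and changing one step count moves $H_k$ by at most $C/N$. Since $\nabla\bar F(\psi)=-u$, the gradient of (1) at $\psi$ equals
$$
\frac1N\sum_k\xi_kH_k+\sum_k\Big(w_k-\frac{a(e_k)}N\Big)(g_k+H_k). \tag{6}
$$
By strong convexity, it suffices to bound both terms by $C/N$ in $L^2$.

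For the first term we use the second-moment stability argument of [14]. Let $\mathbb E_k$ average over $e_k$, and put $H_k'=\mathbb E_kH_k$. Replacing each $H_k$ by $H_k'$ changes the term by at most $C/N$. For $k\ne j$,
$$
\mathbb E\,\xi_k\xi_j\langle H_k',H_j'\rangle=\mathbb E\,\xi_k\xi_j\langle H_k'-\mathbb E_jH_k',\,H_j'-\mathbb E_kH_j'\rangle\le C/N^2 .
$$
The equality holds because every subtracted inner product is independent of $e_j$ or of $e_k$. Each diagonal term is at most $C/N$. The second moment is therefore at most $N^{-2}(N\cdot C/N+N^2\cdot C/N^2)\le C/N^2$.

The second term of (6) is bounded. The event that some group has $N_e<N\pi_e/2$ has exponentially small probability, so it is negligible. Outside this event, the term equals
$$
\sum_e\Big(\frac N{QN_e}-a(e)\Big)\cdot\frac1N\Big(\sum_k(\mathbf 1\{e_k=e\}-\pi_e)g_k+\sum_{k:e_k=e}H_k\Big).
$$
The first factor is at most $C|N_e/N-\pi_e|$ in absolute value. Both factors thus have $L^4$ norm at most $C/\sqrt N$, and Hölder's inequality completes the step.

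**Step 2: $\|\psi-\Pi\psi\|_2^2\le\Lambda/(Nm)$.** The conjugate $\bar F^*$ is $1/\mu$-smooth and $1/L$-strongly convex, so $\bar F^*-\frac c2\|\cdot\|^2$ has a $b$-Lipschitz gradient. As $\Psi(z)=\nabla\bar F^*(-z)$, the map $z\mapsto\Psi(z)+cz$ is $b$-Lipschitz.

Let $R=\psi+cu$ have Efron–Stein decomposition $\sum_SR_S$. Let $\mathbf e^{(k)}$ be $\mathbf e$ with coordinate $k$ resampled. The total influence identity [10, Ch. 8] gives
$$
\sum_S|S|\,\|R_S\|_2^2=\frac12\sum_k\mathbb E\|R(\mathbf e)-R(\mathbf e^{(k)})\|^2\le b^2\sum_k\frac{\nu\|g_k\|^2}{N^2}\le\frac\Lambda N .
$$
Since $m\ge2$, we have $\Pi u=u$. Hence $\psi-\Pi\psi=\sum_{|S|\ge m}R_S$, and the claim follows.

**Step 3: the subroutine.** Suppose $\theta\in\mathcal B$ is broadcast. The gradients at $\theta$ are bounded, $\eta\le1/L$, and there are at most $E$ local steps. All stochastic gradients in the round therefore have second moment at most a constant $G^2$, and the power constraint holds.

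By smoothness, an $e$-step update divided by $-e\eta$ has mean within $C\eta$ of $\nabla f_k(\theta)$. So, given the past,
$$
\mathbb E[\hat g_t\mid\mathbf e_t]=\frac1N\sum_ka(e_{t,k})\nabla f_k(\theta)+O(\eta). \tag{7}
$$
Also, (2) is an average of $N$ independent vectors with bounded second moments, plus channel noise of energy $C/N^2$. Given the past, it thus has mean $\nabla\bar F(\theta)+O(\eta)$ and variance at most $C/N$.

Let $\Psi_{\mathcal B}(z)$ minimize $\bar F+\langle z,\cdot\rangle$ over $\mathcal B$. This map is $1/\mu$-Lipschitz, and $\Psi_{\mathcal B}(u)=\psi$. With $\lambda=1/(L\ell)$, the exact projected gradient step is a $(1-\lambda\mu)$-contraction fixing $\Psi_{\mathcal B}(z)$. The mean-square distances $s_i$ to this point therefore satisfy
$$
s_{i+1}\le(1-\lambda\mu)s_i+C\lambda\eta^2+C\lambda^2/N .
$$
Since $s_0\le C$ and $\ell\le N$, for every $z$ we obtain
$$
\mathbb E\|\mathrm{Solve}(z)-\Psi_{\mathcal B}(z)\|^2\le C/(N\ell). \tag{8}
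$$

**Step 4: the labels.** By (8), $\|\theta_0-\bar\theta\|_2^2\le C/N$. Hence $\|\hat g_t\|_2^2\le C/N$ in line 2 of Algorithm 1.

Given $\theta_0$, the rounds of that line are i.i.d. By (7), $\tilde g_k$ has conditional mean $\nabla f_k(\theta_0)+O(N\eta)$. Its expected conditional variance is at most $C\ell^{-2}\cdot N\ell\cdot N^{-1}=C/\ell$. So $\|\tilde g_k-g_k\|_2^2\le C/\ell$. For an independent pattern, this gives $\|\tilde u-u\|_2^2\le C/(N\ell)$. Combining with (8),
$$
\|\theta_0+\rho_i-\psi(\mathbf e^i)\|_2^2\le C/(N\ell),\qquad\|\rho_i\|_2^2\le C/N. \tag{9}
$$

**Step 5: the regression.** Condition on lines 1 and 2. The pairs $(\mathbf e^i,\rho_i)$ are then i.i.d. and independent of $\mathbf e_T$. Let $\bar\rho(\mathbf e)=\mathbb E[\rho_i\mid\mathbf e^i=\mathbf e]$.

The fitted function has conditional mean $\Pi(\theta_0+\bar\rho)$. By (9), Jensen's inequality and $\|\Pi\|\le1$, its expected squared $L^2$ distance from $\Pi\psi$ is at most $C/(N\ell)$. Since $\mathbb E_{\mathbf e}K(\mathbf e,\mathbf e')^2=K(\mathbf e',\mathbf e')\le B$, the expected variance of the fit is at most $B\|\rho_i\|_2^2/(B\ell)\le C/(N\ell)$. Thus
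$$
\|\hat\theta_T-(\Pi\psi)(\mathbf e_T)\|_2\le C/\sqrt{N\ell}.
$$
Together with Steps 1 and 2, this is the stated error bound. Finally, $N\le B\le(CN/(m-1))^{m-1}$, and lines 1–3 use at most $C\ell^2B\log N$ rounds. ∎

*Lipschitz Hessians.* In the setting of Section 4.2, expanding $\nabla\bar F(\psi)=-u$ gives $\psi=\bar\theta-\nabla^2\bar F(\bar\theta)^{-1}u+O(\|u\|^2)$. Step 2 then improves to $\|\psi-\Pi\psi\|_2\le C/N$. Taking $m=2$ and $\ell=N$ proves the claim made there.

### A.5 Proofs of the theorems

**Theorem 1.** For (a), apply Lemmas 2 and 3 with $m=\lceil\beta\rceil$ and $\ell=\lceil\log N\rceil$. Since $1\le m-1<\beta<m$, the square root in Lemma 2 tends to zero, and the condition of Lemma 3 eventually holds.

For (b), put $m_0=\log T/\log(N/\log T)$. Then $m_0\to\infty$ and $m_0=o(N)$. For fixed $\kappa,C'>0$ and any integers $m\sim\kappa m_0$,
$$
m\log(C'N/m)=(\kappa+o(1))\log T,
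$$
while every fixed power of $N$ is $T^{o(1)}$. For $\kappa>1$, Lemma 2 gives $N\delta^*\ge(1-o(1))\Lambda/(\kappa m_0)$. For $\kappa<1$, Lemma 3 with $\ell=N$ gives $N\delta^*\le(1+o(1))\Lambda/(\kappa m_0)$. Let $\kappa\to1$.

For (c), take $m=\lfloor N/(3C)\rfloor$ with the constant $C$ of Lemma 2, so that $(Cm/N)^m\le3^{-m}$. The square root tends to zero for all $T\le\exp(c_0N)$ when $c_0$ is small. ∎

**Theorem 2.** Use the random instance of Appendix A.3 with $m=2$, and condition on a typical $\mathbf n$. Additive scalar functions of the pattern form a space of dimension at most $NQ+1$. Let $\Pi'$ be the orthogonal projection onto this space, applied coordinatewise.

The matrix $\Sigma'=\mathbb E[(\Pi'\varphi)(\Pi'\varphi)^\top]$ has rank at most $NQ+1$ and satisfies $0\preceq\Sigma'\preceq\Sigma$. So every additive $\hat Y$, even one chosen with knowledge of $U$, satisfies
$$
\mathbb E\|\hat Y-U\varphi\|^2\ge\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'\ge\operatorname{tr}\Sigma-\sqrt{NQ+1}\,\|\Sigma\|_F .
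$$
By (5), the right side is $(1-o(1))\operatorname{tr}\Sigma$.

Apply the reduction preceding (3). Averaged over $U$ and $\mathbf n$, the squared $L^2$ distance from $\theta^*$ to the additive functions is at least $(1-o(1))\Lambda/(2N)$. Fix a $U$ that attains this average. The distance depends on neither the rule nor the round, and by Jensen's inequality it bounds the error of every additive rule from below. ∎

**Theorem 3.** Fix sizes $n_e=N\pi_e+O(1)$. By (4) and a union bound, for small $c_1>0$ there are $W=\lceil\exp(2c_1N)\rceil$ patterns with these sizes whose vectors $v$ have pairwise cosines at most $\epsilon$. Draw each round's pattern uniformly from them.

Let $\varphi$ map these $W$ vectors to mutually orthogonal vectors of norm $\sqrt{1-\epsilon}\,\|v\|$, and let $\varphi(0)=0$. This map is 1-Lipschitz, and it extends to $\mathcal V$ by Kirszbraun's theorem. Now $b^2\operatorname{tr}\Sigma=(1-\epsilon+o(1))\Lambda/N$ and $\|\Sigma\|_F=\operatorname{tr}\Sigma/\sqrt W$. For $T\le\exp(c_1N)$ we have $J/W\to0$, and Lemma 4 gives the result. ∎
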